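# SPARSE RECOVERY BEYOND THE SHARP RESTRICTED ISOMETRY THRESHOLD OF $\ell_1$ MINIMISATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For $t>4/3$, $\ell_1$ minimisation recovers every $s$-sparse signal if the restricted isometry constant satisfies $\delta_{ts}<\sqrt{1-1/t}$, and it can fail above this value. We prove that this is not the limit of efficient recovery. For every fixed $t>4/3$ there is a deterministic polynomial-time algorithm that is exact without noise, and stable with noise, under a strictly weaker condition. The gain does not depend on the dimensions, although we do not compute it. Measured in the restricted condition number $(1+\delta)/(1-\delta)$, any gain below $1$ is attained once $t$ is large enough. If an extra factor $2^{O(s)}$ is allowed in the running time, any gain below $1$ is attained for every $t\ge2$, which gives $\delta_{2s}<0.7445$ and $\delta_{3s}<0.8319$. A stable decoder with a gain above $1$ would solve a sparse principal component problem that is believed to be hard.

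*Index Terms*— Bayesian, Subspace Pursuit, Restricted Isometry, Computational Threshold

## 1. INTRODUCTION

Sparse Bayesian Learning (SBL) [1, 2] assigns a separate prior precision to each coefficient of a signal. It returns a posterior mean together with a covariance, which records the directions in which the signal remains uncertain. Karseras, Leung and Dai [3] asked how this inference can be redesigned to obtain stronger recovery guarantees. They combined it with Subspace Pursuit (SP) [4] and stated the sufficient condition $\delta_{3s}<0.205$.

We ask how far any efficient redesign can go. The best known guarantee belongs to $\ell_1$ minimisation. For $t\ge4/3$, Cai and Zhang [5] proved that it succeeds when $\delta_{ts}<\sqrt{1-1/t}$ and that no larger constant suffices. For $t=2$ the counterexample is due to Davies and Gribonval [6]. For $t<4/3$ it succeeds when $\delta_{ts}<t/(4-t)$ [7], and beyond that value the signal need not be identifiable.

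Global $\ell_p$ minimisation with small $p$ tolerates larger constants [8], but it is not known to be tractable. Reweighted $\ell_1$ minimisation improves the thresholds for Gaussian matrices and suitable random signals [9]. To our knowledge, no polynomial-time method was known to pass the Cai–Zhang bound for all matrices and signals.

We prove three theorems, in which $t>4/3$ and $\delta$ are fixed. Write $\kappa=(1+\delta)/(1-\delta)$. The Cai–Zhang condition is then $\kappa<\kappa_1$, where

$$\kappa_1=(\sqrt t+\sqrt{t-1})^2 .$$

- Theorem 1 gives stable recovery for $\kappa<\kappa_1+1$, in time $2^{O(s)}$ times a polynomial.
- Theorem 2 gives stable recovery in polynomial time for some $\kappa>\kappa_1$. The permitted excess over $\kappa_1$ tends to $1$ as $t\to\infty$.
- Theorem 3 reduces negatively spiked sparse principal component analysis to stable recovery with $\kappa>\kappa_1+1$.

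The first two theorems also assume the identifiability condition $(4-t)\delta<t$, which is automatic for $t\ge2$. In particular, $\ell_1$ minimisation has the best restricted isometry threshold among polynomial-time methods only when $t\le4/3$.

Several tools come from earlier work. The search uses the energy increment argument of weak regularity [10, 11]. Searching along a few eigenvectors follows subspace enumeration [12]. A fitted diagonal correction to a Gram matrix also appears in the rescaled Lasso of [13].

## 2. MODEL AND RESTRICTED ISOMETRY

We observe $y=\Phi x+e$, where $\Phi\in\mathbb R^{m\times n}$, $x$ is $s$-sparse and $e$ is arbitrary. Unmarked norms are Euclidean or spectral. The vector $v_W$ equals $v$ on $W$ and is zero elsewhere. The constant $\delta_j$ is the least number such that $\big|\|\Phi v\|^2-\|v\|^2\big|\le\delta_j\|v\|^2$ for all $j$-sparse $v$. Throughout,

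$$K=\lceil ts\rceil,\qquad \delta_K\le\delta<1,\qquad a=1-\delta,\qquad b=1+\delta .$$

As in [5], the columns $\phi_i$ need not be normalised. We write $g_i=\|\phi_i\|^2\in[a,b]$.

A decoder receives $\Phi$, $y$ and $s$. It is *stable for $(t,\delta)$* if on every such instance its output satisfies

$$\|\hat x-x\|\le C_{t,\delta}\|e\|.$$

Running times refer to rational inputs and are measured in their bit length. The constants and exponents may depend on $t$ and $\delta$.

In SBL with active set $B$, unit noise variance and hyper-parameters $\alpha$, the posterior precision is $\Phi_B^T\Phi_B+\operatorname{diag}(\alpha)$. We use this matrix in Section 5.

The analysis needs a form of restricted isometry in which coordinate $i$ is present only with probability $\pi_i$. Part (a) below is a version of a bound in [14]. Part (b) is Maurey's sampling argument with the diagonal terms retained, as in [15].

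**Lemma 1.** *(a) For every $j$, $\delta_j\le\delta+2\delta(j-K)_+/K$.*

*(b) Let $\pi\in[0,1]^n$ and $P=\sum_i\pi_i$. Let $v_i=0$ whenever $\pi_i=0$, and omit such indices from all sums. Define*

$$F_-(v,\pi)=\|\Phi v\|^2+\sum_i\Big[(g_i-a)\frac{v_i^2}{\pi_i}-g_iv_i^2\Big],$$

$$F_+(v,\pi)=-\|\Phi v\|^2+\sum_i\Big[(b-g_i)\frac{v_i^2}{\pi_i}+g_iv_i^2\Big].$$

*Then*

$$F_\pm(v,\pi)\ge-\frac2K\Big(1+\sqrt P+(P-K)_+\Big)\sum_i\frac{v_i^2}{\pi_i}. \tag{1}$$

*Proof:* (a) Write $\Phi^T\Phi-I=\Delta+\Omega$, where $\Delta$ is diagonal and $\Omega$ has zero diagonal. Let $v$ be a unit vector supported on a set of $j>K$ indices. Put $p_0=v^T\Delta v$ and $p_1=v^T\Omega v$.

Average the restricted isometry inequality over the restrictions of $v$ to $K$ of these indices. Then average it over the restrictions to two indices, with one sign reversed. This gives

$$\Big|p_0+\frac{K-1}{j-1}p_1\Big|\le\delta,\qquad \Big|p_0-\frac{p_1}{j-1}\Big|\le\delta .$$

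The sum $p_0+p_1$ is $j/K$ times the first expression minus $j/K-1$ times the second. Hence $|p_0+p_1|\le(2j/K-1)\delta$.

(b) Let $J$ contain each $i$ independently with probability $\pi_i$. Let $V_i=v_i/\pi_i$ on $J$ and $V_i=0$ elsewhere. Then

$$F_-=\mathbb E\big(\|\Phi V\|^2-a\|V\|^2\big),\qquad F_+=\mathbb E\big(b\|V\|^2-\|\Phi V\|^2\big).$$

By (a), both are at least

$$-\frac2K\sum_i\frac{v_i^2}{\pi_i}\,\mathbb E\big[(|J|-K)_+\,\big|\,i\in J\big].$$

The variable $|J\setminus\{i\}|$ is independent of the event $i\in J$, and its mean and variance are at most $P$. This proves (1). ∎

In Sections 3–5 we assume

$$t>4/3,\qquad (4-t)\delta<t. \tag{2}$$

Put $a_0=1-\delta\max\{1,(4-t)/t\}>0$. By Lemma 1(a), every $2s$-sparse $v$ satisfies

$$a_0\|v\|^2\le\|\Phi v\|^2\le2\|v\|^2. \tag{3}$$

The value $\delta=\sqrt{1-1/t}$ satisfies (2), because $t^3-(t-1)(4-t)^2=(3t-4)^2$. Since $\delta$ is only an upper bound on $\delta_K$, we may increase it and assume $\kappa>\kappa_1$. In particular $\delta>1/2$.

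## 3. BRANCHING SUBSPACE PURSUIT

Like SP, Algorithm 1 forms a provisional estimate, keeps its $s$ largest entries and refits them. It also proposes directions in which the estimate may be wrong, and it explores both signs of each direction. These directions form a finite set $U(z)$ of unit vectors, which we call *tests*. Two rules for choosing them are given later.

**Algorithm 1** Branching Subspace Pursuit

> **Input:** $\Phi,y,s$, a constant $\varepsilon\le1/10$ and a test rule $U$.
>
> **Initialise:** $\hat x=0$. If $s<1/\varepsilon$, return the best $s$-term fit by exhaustive search.
>
> **Iteration:**
> - Set $r=\|y-\Phi\hat x\|$ and quit if $r=0$. Define $f(z)=\|z-\hat x\|^2+\varepsilon^{-2}\|y-\Phi z\|^2$.
> - Create a root node $\{z:\|z\|_1\le\|\hat x\|_1+j\varepsilon r\sqrt s\}$ for each integer $j$ with $|j|\le1+3/(\varepsilon\sqrt{a_0})$.
> - At each node $\mathcal P$, compute $z=\arg\min_{\mathcal P}f$. Discard the node if it is empty or if $f(z)>5r^2/a_0$.
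> - Otherwise record the least-squares fit on the $s$ entries of $z$ of largest magnitude. For each $u\in\pm U(z)$, create the child $\mathcal P\cap\{z':\langle z'-z,u\rangle\ge\varepsilon r\}$.
> - If a recorded fit has residual at most $r/2$, make it the new $\hat x$ and continue. Otherwise quit.
>
> **Output:** $\hat x$.

The point $z$ is the posterior mode for a Gaussian prior centred at $\hat x$ and restricted to $\mathcal P$. Call a node *blind* if

$$x\in\mathcal P,\qquad \|z\|_1\le\|x\|_1+\varepsilon r\sqrt s,\qquad |\langle z-x,u\rangle|<\varepsilon r\ \text{ for all }u\in U(z).$$

A *failure* is a blind node with $\|z-x\|>r/8$, in an iteration with $\|e\|\le\varepsilon r$.

**Lemma 2.** *Fix $\varepsilon$, and suppose that no failure occurs on any instance with $s\ge1/\varepsilon$. Then Algorithm 1 is stable. If the rule produces at most $N\ge2$ tests, each in polynomial time, the running time is $N^{O(1)}$ times a polynomial.*

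*Proof:* Let $z'$ be the minimiser at a child of a node with minimiser $z$. Strong convexity gives

$$f(z')\ge f(z)+\|z'-z\|^2\ge f(z)+\varepsilon^2r^2 .$$

Retained nodes therefore have depth at most $5/(a_0\varepsilon^2)$, and an iteration visits $N^{O(1)}$ nodes.

Suppose $\|e\|\le\varepsilon r$. By (3), $\|x-\hat x\|\le2r/\sqrt{a_0}$. Hence $f(x)\le5r^2/a_0$, and no node containing $x$ is discarded. Also, some root has radius between $\|x\|_1$ and $\|x\|_1+\varepsilon r\sqrt s$.

Starting at that root, move to a child containing $x$ for as long as one exists. The last node is blind, so $\|z-x\|\le r/8$ there. The best $s$-term approximation of $z$ is within $r/4$ of $x$. By (3), the recorded fit has residual at most $\sqrt2\,r/4+\varepsilon r\le r/2$. Thus the algorithm quits only when $r\le\|e\|/\varepsilon$, and (3) gives stability.

Each node is a convex quadratic programme, which can be solved exactly in polynomial time [16]. Square roots and test vectors can be rounded to rationals with relative error $\varepsilon$. This only changes constants in the depth bound and in the $O(\varepsilon)$ estimates below. Every iterate is a least-squares fit, so its squared residual is a rational number of polynomial bit length. The residual can therefore be halved only polynomially many times. ∎

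It remains to exclude failures for some $\varepsilon$. If this is impossible for a given rule, there is a sequence of failures with $\varepsilon\to0$ and $s\to\infty$. The symbols $O$ and $o$ refer to this sequence and may depend on all the fixed parameters.

Let $S$ be a set of size $s$ containing the support of $x$, and let $T$ be its complement. Put $h=z-x$, so that $h=z$ on $T$. From $f(z)\le f(x)$ and blindness,

$$\|h\|=O(r),\qquad\|\Phi h\|=O(\varepsilon r),\qquad\|h_T\|_1\le\|h_S\|_1+\varepsilon r\sqrt s .$$

Split $h$ into blocks of $s$ entries in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|h\|_1/\sqrt s$. Hence

$$\|h\|\le\frac{\|\Phi h\|}{\sqrt a}+(1+\sqrt\kappa)\frac{\|h\|_1}{\sqrt s}\le2(1+\sqrt\kappa)\|h_S\|+O(\varepsilon r).$$

Since $\|h\|>r/8$, the norm $\|h_S\|$ is of exact order $r$. Define

$$M=t-1,\qquad k=Ms,\qquad H=Mk,$$

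and rescale the signal and data so that $\|h_S\|^2=H$. Then $r$ is of exact order $\sqrt s$, and $\|h_S\|_1\le\sqrt{sH}=k$. Write

$$w_i=|h_i|,\qquad w(W)=\sum_{i\in W}w_i,\qquad \chi_i=\operatorname{sgn}z_i,\qquad T_0=\{i\in T:w_i<1\}.$$

Along the sequence we have

$$w(T)\le k+o(k),\quad\|h\|^2=O(k),\quad\|\Phi h\|^2=o(k),\quad \max_{u\in U(z)}|\langle h,u\rangle|=O(\varepsilon\sqrt k). \tag{4}$$

## 4. REVISED RECOVERY THRESHOLD

Suppose $v+v'$ is a fixed multiple of $h$. Let $\pi$ and $\pi'$ each have sum at most $ts+o(k)$, and suppose that $\sum v_i^2/\pi_i$ and $\sum v_i'^2/\pi_i'$ are $O(k)$. Lemma 1 shows that $\|\Phi v\|^2=O(k)$, so (4) gives $\|\Phi v\|^2-\|\Phi v'\|^2=o(k)$. Consequently

$$\sum_i\psi_i=F_-(v,\pi)+F_+(v',\pi')+o(k)\ge-o(k), \tag{5}$$

where

$$\psi_i=(g_i-a)\frac{v_i^2}{\pi_i}+(b-g_i)\frac{v_i'^2}{\pi_i'}-g_i(v_i^2-v_i'^2).$$

Taking $\pi=\pi'$ leads to the Cai–Zhang bound. Allowing them to differ gives more.

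**Theorem 1.** *Assume (2) and $\kappa<\kappa_1+1$. There is a deterministic decoder that is stable for $(t,\delta)$ and runs in time $2^{O(s)}$ times a polynomial.*

*Proof:* Fix $\gamma\in(0,1)$ with $\kappa\le\kappa_1+1-\gamma$, and put $\theta=\gamma/104$. We first show that, whatever the test rule, a sequence of failures satisfies

$$w(\{i\in T_0:w_i\ge4\theta\})\ge4\theta k-o(k). \tag{6}$$

Let $\lambda=\sqrt{t/M}$, so that $\lambda^2=1+1/M$. Split $(1+\lambda)h$ as follows.

- Outside $T_0$, take $v_i=(1+\lambda)h_i$, $\pi_i=1$ and $v_i'=\pi_i'=0$. Then $\psi_i=-a(1+\lambda)^2h_i^2$.
- On $T_0$, take $v_i=h_i$, $\pi_i=w_i$, $v_i'=\lambda h_i$ and $\pi_i'=\min\{1,\lambda^2w_i\}$. Since $v_i'^2/\pi_i'\le w_i+w_i^2/M$, we get $\psi_i\le2\delta w_i+bw_i^2/M$.

The sums of $\pi$ and $\pi'$ are at most $s+w(T)$ and $\lambda^2w(T)$, so (5) applies. Because $(1+\lambda)^2H=\kappa_1k$ and $2\delta=a(\kappa-1)$, it gives

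$$\frac bM\sum_{T_0}w_i^2\ge a(\kappa_1+1-\kappa)k-o(k).$$

Now $\kappa\le\kappa_1+1\le4t-1$, so $M/\kappa\ge1/13$. Hence $\sum_{T_0}w_i^2\ge8\theta k-o(k)$. The entries below $4\theta$ contribute at most $4\theta k+o(k)$, and the others satisfy $w_i^2\le w_i$. This proves (6).

As tests, take the normalised vectors $\chi_W$, where $W$ ranges over all subsets of the $\lceil ts/\theta\rceil$ entries of $z$ of largest magnitude. There are $2^{O(s)}$ of them.

In a sequence of failures, eventually at most $s+w(T)/(4\theta)\le ts/\theta$ entries of $z$ have magnitude $4\theta$ or more. The set $W$ in (6) is therefore tested. By (4), $w(W)=\langle h,\chi_W\rangle=o(k)$, which contradicts (6). Lemma 2 completes the proof. ∎

Inequality (6) explains why recovery is possible above $\kappa_1$. A wrong solution may have smaller $\ell_1$ norm than $x$, but a fixed fraction of its error must lie among its $O(s)$ largest entries. We now locate this error without enumerating subsets.

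## 5. TESTS FROM THE POSTERIOR PRECISION

We choose small hyper-parameters that make the posterior precision at least the identity, apart from a correction of bounded trace. The proof shows that the error is then exposed by the active set, by the hyper-parameters, or by a leading eigenvector of the correction.

Put $\eta=1-t(1-\delta^2)$. Since $4/(1-\delta^2)=\kappa+2+1/\kappa$ and $4t=\kappa_1+2+1/\kappa_1$,

$$0<\eta\le\frac{\kappa-\kappa_1}{4t}. \tag{7}$$

**Algorithm 2** Hyper-parameter tests

> **Input:** $\Phi,z,r,s$ and the constants $\varepsilon,\theta,\eta$.
>
> **Initialise:** $\omega=\sqrt\varepsilon\,s$ and $D=\eta^{-1/8}$.
>
> **Iteration:** for each $\varrho=(9/8)^jr/\sqrt s$ with integer $|j|\le1/\varepsilon$:
> - Set $B=\{i:g_i\ge1,\ \theta\varrho/2\le|z_i|\le5\varrho/9\}$.
> - Find a feasible point, with value within $1$ of the optimum, of
> $$\min_{\alpha\ge0,\ L\succeq0}\ \sum_{i\in B}\alpha_i+\omega\operatorname{tr}L\quad\text{subject to}\quad\Phi_B^T\Phi_B+\operatorname{diag}(\alpha)+L\succeq I. \tag{8}$$
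> - Set $B'=\{i\in B:\alpha_i\le D\}$.
> - Collect $\chi_B$, $\chi_{B'}$, $(\alpha_i\chi_i)_{i\in B'}$ and the leading $\lceil1/\varepsilon\rceil$ eigenvectors of the principal submatrix $L_{B'}$ (all of them if there are fewer).
>
> **Output:** the non-zero collected vectors, extended by zero and normalised.

This rule produces a bounded number of tests by solving a bounded number of semidefinite programmes.

**Theorem 2.** *For every $\gamma\in(0,1)$ there is $c(\gamma)>0$ with the following property. If (2) holds and*

$$\kappa\le\kappa_1+\min\{1-\gamma,\ c(\gamma)\,t\},$$

*then there is a deterministic polynomial-time decoder that is stable for $(t,\delta)$.*

*Proof:* Use Algorithm 1 with the tests of Algorithm 2 and $\theta=\gamma/104$. By Lemma 2 it suffices to rule out a sequence of failures.

Below, $C$ denotes constants that depend on $\gamma$ only, and not on $t$. By (7), choosing $c(\gamma)$ small makes $\eta$ as small as we need in terms of $\gamma$. Since $\eta>0$ is fixed along the sequence, any $o(k)$ term is eventually smaller than $\eta k$. We also use $M\ge1/3$, which gives $s\le3k$, $k\le3H$ and $t\le4M$.

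*Step 1: almost all of the error on $T$ lies in $B$.* We apply (5) twice, with $v+v'=h$. Outside $T_0$ we take, both times,

$$\pi_i=\pi_i'=1,\qquad v_i=\frac{bh_i}{2\delta},\qquad v_i'=-\frac{ah_i}{2\delta},\qquad\text{so that}\quad\psi_i=-\frac{1-\delta^2}{2\delta}h_i^2 .$$

On $T_0$ put $d_i=1-g_i(1-w_i)\in[-1,1]$. First take

$$\pi_i=\pi_i'=w_i,\qquad v_i=\tfrac12(1+d_i/\delta)h_i,\qquad v_i'=\tfrac12(1-d_i/\delta)h_i .$$

Then $\psi_i=w_i(\delta^2-d_i^2)/(2\delta)$. Since $\delta^2k-(1-\delta^2)H=\eta k$, inequality (5) becomes

$$\sum_{T_0}w_id_i^2+\delta^2\big(k-w(T_0)\big)+(1-\delta^2)\sum_{T\setminus T_0}w_i^2\le\eta k+o(k).$$

Each term on the left is at least $-o(k)$, and $1-\delta^2=(1-\eta)/t$. Therefore

$$\sum_{T_0}w_id_i^2\le2\eta k,\qquad w(T_0)\ge(1-8\eta)k,\qquad\sum_{T\setminus T_0}w_i^2\le16\eta H. \tag{9}$$

For the second application, let $\tau$ be supported on $\{i\in T_0:w_i\le5/9\}$, with $|\tau_i|\le1/2$ and $\sum w_i\tau_i=0$. On $T_0$ take

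$$\pi_i=(1+\tau_i)w_i,\quad\pi_i'=(1-\tau_i)w_i,\quad v_i=\tfrac12(1+\tau_i)h_i,\quad v_i'=\tfrac12(1-\tau_i)h_i .$$

Now $\psi_i=\frac12w_i\big[\delta-\tau_i(d_i+g_iw_i)\big]$. Using $2\delta>1$, we obtain

$$F_-(v,\pi)+F_+(v',\pi')\le\eta k-\tfrac12\sum_iw_i\tau_i(d_i+g_iw_i)+o(k). \tag{10}$$

The left side is at least $-o(k)$. By (9) and Cauchy–Schwarz it follows that

$$\sum_i\tau_ig_iw_i^2\le C\sqrt\eta\,k. \tag{11}$$

Consider three subsets of $T_0$:

$$T_1=\{w_i<\theta\},\qquad T_2=\{g_i\ge1,\ 4\theta\le w_i\le5/9\},$$

$$T_3=\{w_i\ge\theta\}\cap\big(\{g_i<1\}\cup\{w_i>5/9\}\big).$$

If $g_i<1$ then $d_i\ge w_i$, and if $w_i>5/9$ then $d_i\ge1/9$. Thus $d_i\ge\theta$ on $T_3$, and (9) gives $w(T_3)\le C\eta k$. By (6), $w(T_2)\ge2\theta k$.

If $w(T_1)>0$, put $\nu=\frac12\min\{w(T_1),w(T_2)\}$. Take $\tau_i=\nu/w(T_2)$ on $T_2$, $\tau_i=-\nu/w(T_1)$ on $T_1$, and zero elsewhere. We have $g_iw_i\ge4\theta$ on $T_2$ and $g_iw_i\le2\theta$ on $T_1$, so (11) gives $2\theta\nu\le C\sqrt\eta\,k$. For small $\eta$ this forces $2\nu<w(T_2)$. Hence $w(T_1)=2\nu\le C\sqrt\eta\,k$.

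Since $r$ is of exact order $\sqrt s$, eventually one of the scales in Algorithm 2 satisfies $1\le\varrho\le9/8$. Fix this scale. Its set $B$ contains $T_0\setminus(T_1\cup T_3)$, and so

$$w(T\cap B)\ge(1-C\sqrt\eta)k,\qquad\frac\theta2\le w_i\le\frac58\ \text{ on }T\cap B,\qquad|B|\le Ck. \tag{12}$$

*Step 2: the hyper-parameters have a small sum.* For $\zeta$ supported on $B$, define the quadratic form

$$Q(\zeta)=\|\zeta_T\|^2+a\|\zeta_S\|^2-\|\Phi\zeta\|^2 .$$

Its spectral norm is at most $C$, by Lemma 1(a) and $|B|\le Ck$.

Let $(v,\pi)$ be the pair in (10) for $\tau=0$. Since $F_+(v',\pi')\ge-o(k)$, we have $F_-(v,\pi)\le\eta k+o(k)$.

Suppose $\|\zeta\|_\infty\le\theta/4$. Put $v^\pm=v\pm\zeta$. Put $\pi_i^\pm=w_i\pm2\chi_i\zeta_i$ on $T\cap B$, and $\pi_i^\pm=\pi_i$ elsewhere. By (12), these probabilities lie in $[0,1]$. On $T\cap B$ we have $|v_i^\pm|=\pi_i^\pm/2$, so $(v_i^\pm)^2/\pi_i^\pm=\pi_i^\pm/4$ is affine in $\zeta_i$. Averaging over the two signs gives

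$$\tfrac12\sum_\pm F_-(v^\pm,\pi^\pm)=F_-(v,\pi)+\|\Phi\zeta\|^2-\sum_{T\cap B}g_i\zeta_i^2-a\|\zeta_S\|^2\le F_-(v,\pi)-Q(\zeta),$$

because $g_i\ge1$ on $B$. The sums of $\pi^\pm$ are at most $ts+o(k)+2|Z|$, where $Z=\sum_{T\cap B}\chi_i\zeta_i$. Lemma 1(b) now yields, uniformly in $\zeta$,

$$Q(\zeta)\le\eta k+o(k)+O(|Z|). \tag{13}$$

Programme (8) is strictly feasible. By duality its value is

$$\max\big\{\operatorname{tr}\big[(I-\Phi_B^T\Phi_B)X\big]:\ 0\preceq X\preceq\omega I,\ X_{ii}\le1\big\}.$$

We bound this by truncated Gaussian rounding, as in [17]. For a feasible $X$, let $\xi\sim\mathcal N(0,X)$. Let $\bar\xi$ be obtained by clipping each coordinate to $[-R,R]$, where $R=\eta^{-1/4}$. Apply (13) to $\zeta=\theta\bar\xi/(4R)$.

By symmetry $\mathbb EZ=0$. The Gaussian Poincaré inequality gives $\mathbb EZ^2\le\|X\|\,|B|\le\omega|B|=o(k^2)$. Therefore

$$\mathbb EQ(\bar\xi)\le CR^2\eta k=C\sqrt\eta\,k.$$

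Since $|\xi_i-\bar\xi_i|\le\xi_i^2/(4R)$, we have $\mathbb E\|\xi-\bar\xi\|^2\le|B|/R^2$. By Cauchy–Schwarz,

$$\mathbb E\,|Q(\xi)-Q(\bar\xi)|\le C|B|/R\le C\eta^{1/4}k .$$

The dual objective equals $\mathbb EQ(\xi)+\delta\sum_{S\cap B}X_{ii}$, so it is at most $\delta s+C\eta^{1/4}k$. Moreover,

$$\Big(\frac{\delta s}k\Big)^2=\frac{1+\eta/M}{M(M+1)}\le\frac94(1+3\eta).$$

The solution computed by Algorithm 2 thus satisfies

$$\sum_B\alpha_i+\omega\operatorname{tr}L\le\Big(\frac32+C\eta^{1/4}\Big)k. \tag{14}$$

*Step 3: blindness forces a larger sum.* By (14), $|B\setminus B'|\le Ck/D$. With (12) and (4), this gives

$$w(T\cap B')\ge(1-C\eta^{1/8})k,\qquad w(T\setminus B')\le C\eta^{1/8}k .$$

For $W=B$ and $W=B'$, the test $\chi_W$ gives $\sum_{S\cap W}\chi_ih_i=-w(T\cap W)+o(k)$. Since $\|h_S\|^2=M^2s=H$,

$$\|h_S+M\chi_{S\cap W}\|^2\le2H-2M\,w(T\cap W)+o(k).$$

Put $q=(h+M\chi)_{S\cap B'}$. The two choices of $W$ give, respectively,

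$$\|q\|^2\le C\sqrt\eta\,H,\qquad\|h_{S\setminus B'}\|^2\le C\eta^{1/8}H. \tag{15}$$

Apply the bound on $F_+$ in Lemma 1(b) to $h_{T\setminus B'}$, with probabilities $\min\{1,w_i\}$ on $T\setminus B'$. By (9),

$$\|\Phi h_{T\setminus B'}\|^2\le(b+o(1))\Big(w(T\setminus B')+\sum_{T\setminus T_0}w_i^2\Big)\le C\eta^{1/8}H .$$

Together with (4) and (15), this shows that $p=h_{B'}$ satisfies

$$\|\Phi p\|^2\le C\eta^{1/8}H,\qquad\|p\|^2\ge(1-C\eta^{1/8})H .$$

Next, (14) gives $\operatorname{tr}L=O(\varepsilon^{-1/2})$. The tested eigenvectors contribute at most $\operatorname{tr}L\cdot O(\varepsilon^2k)$ to $p^TLp$. Every other eigenvalue of $L_{B'}$ is at most $\varepsilon\operatorname{tr}L$. Thus $p^TLp=o(k)$, and evaluating the constraint of (8) at $p$ gives

$$\sum_{B'}\alpha_ih_i^2\ge(1-C\eta^{1/8})H. \tag{16}$$

Let $Y=\sum_{T\cap B'}\alpha_iw_i$. The test $(\alpha_i\chi_i)_{i\in B'}$ gives

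$$-\sum_{S\cap B'}\alpha_i\chi_ih_i=Y+o(k). \tag{17}$$

On $S\cap B'$ we have $h_i^2=-M\chi_ih_i+q_ih_i$. By (15), $\sum_i\alpha_i|q_ih_i|\le D\|q\|\sqrt H\le C\eta^{1/8}H$. On $T\cap B'$ we have $h_i^2\le\frac58w_i$. Hence (16) and (17) imply

$$\Big(M+\frac58\Big)Y\ge(1-C\eta^{1/8})Mk. \tag{18}$$

On $S\cap B'$ we also have $M=\chi_iq_i-\chi_ih_i$, and $\sum_i\alpha_i|q_i|\le D\sqrt s\,\|q\|\le C\eta^{1/8}k$. Using (17) on $S\cap B'$ and (12) on $T\cap B'$, we get

$$\sum_{S\cap B'}\alpha_i\ge\frac YM-C\eta^{1/8}k,\qquad\sum_{T\cap B'}\alpha_i\ge\frac85Y .$$

Adding these and using (18),

$$\sum_B\alpha_i\ge\frac85\cdot\frac{(M+5/8)Y}M-C\eta^{1/8}k\ge\Big(\frac85-C\eta^{1/8}\Big)k .$$

This contradicts (14) when $\eta$ is small enough in terms of $\gamma$. ∎

Taking $\gamma=1/2$ shows that for every $t>4/3$, polynomial-time recovery is possible at some fixed $\delta>\sqrt{1-1/t}$. For any $\gamma\in(0,1)$ and $t\ge\max\{2,1/c(\gamma)\}$, it is possible up to $\kappa=\kappa_1+1-\gamma$.

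Without noise, $s$ need not be supplied. Run the decoder with sparsity $1,2,\dots$ and stop at the first exact fit. By (3), that fit is $x$.

## 6. LIMITS OF IMPROVEMENT

The second condition in (2) cannot be removed. Let $t<2$ with $ts$ an integer, and let $v$ be a unit vector with $2s$ equal non-zero entries. If $\Phi^T\Phi=\frac4{4-t}(I-vv^T)$, then $\delta_{ts}=t/(4-t)$, and two different $s$-sparse signals have the same measurements.

The bound $\kappa_1+1$ is tied to the following problem. An unknown set $S$ of size $s$ defines $x=\mathbf 1_S/\sqrt s$. Given independent samples from $\mathcal N(0,I-\beta xx^T)$, estimate $x$. This is sparse principal component analysis with a negative spike.

**Theorem 3.** *Let $t>4/3$ and $\kappa>\kappa_1+1$, and suppose a decoder is stable for $(t,\delta)$. There are constants $\beta\in(0,1)$ and $C'$ such that the following holds for all large $s$, all $n\ge K$ and all $S$. From $\lceil C's\log n\rceil$ samples, one call to the decoder returns $\hat x$ with $\|\hat x-x\|\le1/10$, with probability at least $0.99$.*

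*Proof:* Put $t'=K/s$, $\mu=\sqrt{1-1/t'}$ and

$$G=I-\beta xx^T+\frac1K\mathbf 1\mathbf 1^T .$$

We claim that every $K\times K$ principal submatrix of $G$ has its spectrum in $[1-\mu,2]$. The upper bound is immediate.

For the lower bound it suffices to take $\beta=1$. Suppose the index set contains $\rho s$ elements of $S$, where $0\le\rho\le1$. The non-zero eigenvalues of the corresponding submatrix of $G-I$ are roots of

$$\lambda^2-(1-\rho)\lambda-\rho(1-\rho/t').$$

This polynomial is non-positive at $0$. At $-\mu$ it equals $(1-\rho)\big(1+\mu-(1+\rho)/t'\big)$, which is non-negative because $1+\mu\ge3/2\ge2/t'$. Its roots are therefore at least $-\mu$, which proves the claim. As $s\to\infty$,

$$\frac2{1-\mu}=2t'+2\sqrt{t'(t'-1)}\longrightarrow\kappa_1+1 .$$

Let $\Xi$ have the $N=\lceil C's\log n\rceil$ samples as its rows, and fix a small $\varepsilon'>0$. The singular values of an $N\times K$ standard Gaussian matrix lie within $\sqrt K+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$ [18]. Take a union bound over the $K$-sets. For $C'$ large, with probability at least $0.99$, every $K$-sparse $v$ satisfies

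$$(1-\varepsilon')\,v^T(I-\beta xx^T)v\le\|\Xi v\|^2/N\le(1+\varepsilon')\,v^T(I-\beta xx^T)v .$$

Define

$$\Phi=c_0\begin{pmatrix}\Xi/\sqrt N\\ \mathbf 1^T/\sqrt K\end{pmatrix},\qquad y=c_0\begin{pmatrix}0\\ \sqrt{s/K}\end{pmatrix},\qquad c_0^2=\frac b{2(1+2\varepsilon')} .$$

These can be formed without knowing $S$. Because $\kappa>\kappa_1+1$, small $\varepsilon'$ and large $s$ give $\delta_K<\delta$, with room for rational rounding. Finally, $\|y-\Phi x\|\le\sqrt{2(1-\beta)}$. Stability proves the theorem once $\beta$ is close enough to $1$. ∎

Theorem 3 is a reduction, so the lower bound it gives is conditional. Kelner, Koehler, Meka and Rohatgi [13] proposed a hardness conjecture of this kind, for spikes with random signs, and applied it to sparse regression with ill-conditioned designs. The low-degree likelihood norm depends on $\beta$ only through $\beta^2$ [19], so that heuristic treats negative and positive spikes alike. For positive spikes with $s\ll\sqrt n$, polynomial time is believed to require about $s^2$ samples [20]. We know of no algorithm for the problem above that uses $O(s\log n)$ samples and time $2^{O(s)}n^{O(1)}$. If there is none, the threshold of Theorem 1 is optimal for its running time.

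| Constant | $\ell_1$ threshold [5] | Threshold of Theorem 1 | Obstruction above it |
|---|---|---|---|
| $\delta_{3s/2}$ | $0.5773\ldots$ | $0.6$ | non-identifiability |
| $\delta_{2s}$ | $0.7071\ldots$ | $0.7445\ldots$ | Theorem 3 |
| $\delta_{3s}$ | $0.8164\ldots$ | $0.8319\ldots$ | Theorem 3 |

In each row, Theorem 2 gives polynomial time up to some value strictly above the $\ell_1$ threshold.

## 7. CONCLUSION

At every order $t>4/3$, the sharp restricted isometry threshold of $\ell_1$ minimisation can be passed in polynomial time. Subject to the hardness of the spiked problem, the limit for $t\ge2$ is $\kappa_1+1$ when a factor $2^{O(s)}$ is allowed in the running time, and polynomial-time decoders approach this limit as $t$ grows. The constants in our algorithms are very large, and we make no claim of practical efficiency. The exact polynomial-time threshold at a fixed $t$ remains open.
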